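\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\softmax}{softmax}

\title{One Token at a Time: A Short Proof of the\\ Expressivity Bounds for Time Series Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input normalization changes how strongly a Transformer reacts to a perturbation of a time series. \citet{ennadir2026} quantify this with expressivity bounds for Standard and Min-Max scaling, which they deduce from an earlier Lipschitz estimate for a whole Transformer block. We give an elementary proof, under a page long, that imports no such estimate and treats all the scaling strategies together. It follows a single output token and needs no Jacobian, no integration and no probabilistic inequality. The original statements place no condition on the size of the normalized tokens, and we show that they are false without one. Our proof gives a bound for every token radius $R$. For sequences of $n$ tokens, it gives the original constants whenever $R^2\le 2n$, and this threshold cannot be raised by more than a factor of four.
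\end{abstract}

\section{Introduction}

Transformers \citep{vaswani2017} are widely used to classify and forecast time series, and their inputs are usually rescaled first. \citet{ennadir2026} study this step through the probability that two nearby series receive distant representations. Their main result, Theorem~1, bounds this probability under instance-based and global Standard scaling. Their Theorem~2 is the counterpart for Min-Max scaling.

Both proofs multiply a Lipschitz bound for the scaling map by one for the Transformer and then apply Markov's inequality. The second factor contains the difficulty, and it is quoted from \citet{ennadir2025}. Checking the result therefore means also checking a separate analysis of self-attention.

We show that little of such an analysis is needed. The representation is an average of output tokens, so it is enough to control one of them. At one token, an attention head takes a weighted average of the input tokens. To see how much its weights move, we divide them into those that decrease and those that do not. With only two groups, softmax becomes the logistic function, whose slope is at most $1/4$. The rest is the triangle inequality. Our contributions are the following:
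\begin{itemize}
\item We give one short, self-contained proof for all four scaling strategies. It yields the original constants for token radius up to $\sqrt{2n}$, and a bound independent of $n$ for every radius (Theorem~\ref{thm:main}).
\item We show that no proof can dispense with a radius condition, even for inputs in $[0,1]^{n\times d}$, and that ours is optimal up to a constant factor (Theorem~\ref{thm:necessary}).
\end{itemize}

\section{Related Work}

The expressivity framework and the block estimate behind the bounds come from \citet[Theorem~4.2]{ennadir2025}, who work with entrywise bounded inputs and the CenterNorm layer of \citet{qi2023}. Earlier, \citet{kim2021} showed that dot-product attention is not globally Lipschitz, by letting a zero query face widely spread tokens. Our counterexample is a quantitative version of their idea. \citet{castin2024} bound the Lipschitz constant of attention in the Frobenius norm for tokens in a ball.

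The closest arguments to ours measure a sequence by its longest token. This choice, and the splitting of a head's perturbation into a change of values and a change of weights, appear in \citet{edelman2022}, and we use both. \citet{emadi2026} obtains the same constant for a single head as we do. That proof computes the exact $\ell_\infty\to\ell_1$ norm of the softmax Jacobian as a maximum over subsets, bounds the differential of attention, and integrates along a segment. We compare the two inputs directly, which removes these three steps.

The softmax inequality that we need (Lemma~\ref{lem:softmax}) is also known. \citet[Theorem~A.1]{lee2026} proves it by integrating the Jacobian, and it follows from a sharper comparison between total variation and the Hilbert metric \citep[Theorem~5.1]{cohen2023}. We prove it by reduction to two outcomes, a device familiar from the textbook proof of Pinsker's inequality. Thus the individual estimates are not new. What we add is the short route from the definitions to the expressivity bounds, and the range in which those bounds hold.

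\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Time Series Inputs.} An input $X\in\mathcal X\subseteq\mathbb R^{n\times d}$ has $n$ tokens (rows) and $d\ge2$ channels. We write $|\cdot|$ for the Euclidean norm of a vector and $\|W\|$ for the spectral norm of a weight matrix. \citet{ennadir2026} leave the input norm $\|\cdot\|_{\mathcal X}$ unspecified. We allow any norm with $\|X\|_{\mathcal X}\ge\max_{j,c}|X_{jc}|$. This includes the spectral norm, the Frobenius norm and every entrywise $\ell_p$ norm.

\medskip
\noindent\textbf{Time Series Preprocessing.} Each strategy maps $X$ to a matrix $Z$, with rows $z_1,\dots,z_n$, given by
\[
Z_{jc}=\frac{X_{jc}-\mu_c}{v_c},\qquad v_c>0.
\]
Standard scaling takes $\mu_c$ and $v_c$ to be a mean and a standard deviation. Min-Max scaling takes $\mu_c=x_c^{\min}$ and $v_c=x_c^{\max}-x_c^{\min}$. The \emph{instance-based} version has one pair $(\mu_c,v_c)$ per channel, and the \emph{global} version has a common pair $(\mu,v)$. As in the original proofs, the same statistics are applied to both of the series being compared. We set
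\[
S=\Bigl(\sum_{c=1}^d v_c^{-2}\Bigr)^{1/2}.
\]

\noindent\textbf{Transformer-Based Models.} At position $i$, head $h\in\{1,\dots,H\}$ returns
\begin{equation}\label{eq:head}
\Bigl(\sum_{j=1}^n p_jz_j\Bigr)W^{V,h},
\qquad p=\softmax(s),\qquad
s_j=\frac{\langle z_iW^{Q,h},z_jW^{K,h}\rangle}{\sqrt{d/H}}.
\end{equation}
Concatenating the heads and multiplying by $W_O$ gives $\mathrm{MH}(Z)_i$. The model then computes
\begin{equation}\label{eq:model}
y_i=\mathrm{LN}\bigl(z_i+\mathrm{MH}(Z)_i\bigr),\qquad
r_i=\mathrm{LN}\bigl(y_i+\mathrm{FFN}(y_i)\bigr),\qquad
f(X)=\sum_{i=1}^n\pi_ir_i.
\end{equation}
Here $\pi$ is a fixed probability vector. This covers last-token pooling, whose constant is the one \citet{ennadir2026} quote, and mean pooling, which they use in experiments. Other readouts are treated in Appendix~\ref{app:additional}.

\section{Expressivity of a Normalized Transformer}

We first recall the definition and the architecture to which the bounds refer. We then state the bounds and examine the one assumption that we add.

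\subsection{Expressivity and Problem Setup}

\begin{definition}[\citealp{ennadir2025,ennadir2026}]
Let $\mathcal D$ be a distribution on $\mathcal X$ and let $\epsilon,\sigma>0$. The model $f$ is $(\epsilon,\sigma,\gamma)$-expressive if
\[
\mathcal E_\epsilon[f]:=\mathop{\mathbb P}_{X\sim\mathcal D}\Bigl[\exists\,\tilde X\in\mathcal X:\ \|X-\tilde X\|_{\mathcal X}\le\epsilon,\ |f(X)-f(\tilde X)|>\sigma\Bigr]\le\gamma.
\]
\end{definition}

We take the worst neighbor $\tilde X$, so our upper bounds also hold for a neighbor drawn at random.

\paragraph{Problem Setup.} The block is that of \citet{ennadir2025}, from which the original constants are taken. The feed-forward layer is $\mathrm{FFN}(y)=\phi(yW_{FFN}+\beta')$, with an entrywise $1$-Lipschitz activation $\phi$. Each $\mathrm{LN}$ is a CenterNorm layer,
\[
\mathrm{LN}(y)=\kappa\,g\odot(y-\bar y\mathbf 1)+\beta,\qquad \kappa=\frac{d}{d-1},
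\]
where $\bar y$ is the mean of the coordinates of $y$. The biases are arbitrary. The gains satisfy $|g_c|\le1$, as is implicit in constants that do not involve $g$. We say that $f$ has \emph{token radius} $R$ if $|z_j|\le R$ for every normalized token of every $X\in\mathcal X$.

\subsection{On the Normalization Bounds}

For $\lambda\ge0$, write
\[
a_h=\frac{\|W^{Q,h}\|\,\|W^{K,h}\|}{\sqrt{d/H}},\qquad
C(\lambda)=\|W_O\|\sqrt H\,\max_h\Bigl[\|W^{V,h}\|\,(\lambda a_h+1)\Bigr].
\]
The constants of \citet{ennadir2026} are $C_1=C(4n)$ and $C_2=1+\|W_{FFN}\|$.

\begin{theorem}\label{thm:main}
A model $f$ with token radius $R$ is $(\epsilon,\sigma,\gamma_R)$-expressive with
\[
\gamma_R=S\,\frac{\epsilon}{\sigma}\Bigl(\frac d{d-1}\Bigr)^2\bigl(1+C(2R^2)\bigr)\,C_2.
\]
In particular, if $R^2\le2n$, then $f$ is $(\epsilon,\sigma,\gamma)$-expressive with
\begin{equation}\label{eq:original}
\gamma=S\,\frac{\epsilon}{\sigma}\Bigl(\frac d{d-1}\Bigr)^2(1+C_1)\,C_2.
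\end{equation}
The factor $S$ takes the following values.
\begin{itemize}
\item \textbf{Standard Normalization:} $\sqrt{\sum_c v_c^{-2}}$ if instance-based, and $\sqrt d/v$ if global.
\item \textbf{Min-Max Normalization:} $\sqrt{\sum_c(x_c^{\max}-x_c^{\min})^{-2}}$ if instance-based, and $\sqrt d/(x^{\max}-x^{\min})$ if global.
\end{itemize}
\end{theorem}

Equation~\eqref{eq:original} gives the four bounds in Theorems~1 and~2 of \citet{ennadir2026}. Their sums are printed with upper limit $N$, but run over the $d$ channels in their derivation. Their Min-Max statement has $C_1+1$ in place of $C_1$, which is weaker.

For global scaling with the spectral or Frobenius input norm, the same proof gives \eqref{eq:original} in the wider range $R^2\le2n\sqrt d$. Tokens in $[0,1]^d$ have radius $\sqrt d$. They are therefore covered whenever $d\le2n$, and whenever $d\le4n^2$ in this global case.

\subsection{On the Role of the Token Radius}

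The original statements assert \eqref{eq:original} with no restriction on $R$. The next result shows that this cannot hold. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:necessary}
Let $n\ge3$ be odd and $d$ even, and use last-token pooling. In each case below, there are a two-point space $\mathcal X\subset[0,1]^{n\times d}$ with the uniform distribution, weights, and $\epsilon,\sigma>0$ such that $\mathcal E_\epsilon[f]=1$, while \eqref{eq:original} gives $\gamma<1$ even with $C_1+1$ in place of $C_1$.
\begin{itemize}
\item[(a)] The input norm is spectral or Frobenius, $d>1024n^2$, and $f$ uses any of the four strategies with the statistics of $\mathcal X$. This case also holds for mean pooling if $d>1024n^4$.
\item[(b)] The token radius is any prescribed $R$ with $R^2>8n$ for the entrywise maximum norm, or $R^2>8n\sqrt d$ for the spectral or Frobenius norm, and $f$ uses a suitably chosen global pair $(\mu,v)$.
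\end{itemize}
\end{theorem}

\noindent\textbf{Main Takeaways.} The four strategies are one affine map with different parameters, so one proof serves them all. Normalization enters the bound twice: it rescales the perturbation, through $S$, and it sets the size of the tokens, through $R$. The factor $4n$ in $C_1$ acts as an allowance for $2R^2$. By Theorem~\ref{thm:necessary}(b), both sufficient conditions, $R^2\le2n$ and $R^2\le2n\sqrt d$, are within a factor of four of the best possible.

The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:necessary}.

\section{Conclusion}

The expressivity bounds for time series normalization follow from tracking one token through the block, using the triangle inequality and the slope of the logistic function. The argument also identifies the condition on token size that the bounds require.

\medskip
\noindent\textbf{Limitations and Future Work.} We do not prove the unrestricted statement, since it is false. Like the original analysis, ours concerns one block, CenterNorm and fixed scaling statistics. We have not determined the exact radius at which \eqref{eq:original} first fails.

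\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:softmax}
If $p=\softmax(s)$ and $\tilde p=\softmax(\tilde s)$, then $\|p-\tilde p\|_1\le\|s-\tilde s\|_\infty$.
\end{lemma}

\begin{proof}
Assume $p\ne\tilde p$ and let $J=\{j:p_j>\tilde p_j\}$. Both vectors sum to one, so $J$ and its complement are nonempty and $\|p-\tilde p\|_1=2\sum_{j\in J}(p_j-\tilde p_j)$. With $\psi(t)=1/(1+e^{-t})$,
\[
\sum_{j\in J}p_j=\psi\Bigl(\log\sum_{j\in J}e^{s_j}-\log\sum_{j\notin J}e^{s_j}\Bigr).
\]
Replacing $s$ by $\tilde s$ moves each logarithm by at most $\eta=\|s-\tilde s\|_\infty$. Since $0\le\psi'=\psi(1-\psi)\le\frac14$, we get $\|p-\tilde p\|_1\le2\cdot\frac14\cdot2\eta=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X,\tilde X\in\mathcal X$ satisfy $\|X-\tilde X\|_{\mathcal X}\le\epsilon$. A tilde marks quantities computed from $\tilde X$.

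\smallskip
\noindent\textbf{Normalization.} An entry of $Z$ in channel $c$ moves by at most $\epsilon/v_c$. Hence $|z_j-\tilde z_j|\le\delta:=S\epsilon$ for every $j$.

\smallskip
\noindent\textbf{One head.} Fix a position $i$ and a head $h$. The scores in \eqref{eq:head} are bilinear, so
\[
|s_j-\tilde s_j|\le a_h\bigl(|z_i-\tilde z_i|\,|z_j|+|\tilde z_i|\,|z_j-\tilde z_j|\bigr)\le2a_hR\delta.
\]
By Lemma~\ref{lem:softmax},
\[
\Bigl|\sum_jp_jz_j-\sum_j\tilde p_j\tilde z_j\Bigr|
\le\sum_jp_j|z_j-\tilde z_j|+R\,\|p-\tilde p\|_1
\le(1+2R^2a_h)\,\delta.
\]

\noindent\textbf{The block.} Multiply by $W^{V,h}$, concatenate the $H$ heads, and multiply by $W_O$. A concatenation is at most $\sqrt H$ times as long as its longest part, so $\mathrm{MH}(Z)_i$ moves by at most $C(2R^2)\delta$. Each $\mathrm{LN}$ is $\kappa$-Lipschitz, because centering is an orthogonal projection and $|g_c|\le1$. The map $y\mapsto y+\mathrm{FFN}(y)$ is $C_2$-Lipschitz. Thus \eqref{eq:model} gives
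\begin{equation}\label{eq:final}
|f(X)-f(\tilde X)|\le\max_i|r_i-\tilde r_i|\le\kappa^2C_2\bigl(1+C(2R^2)\bigr)\delta.
\end{equation}

\noindent\textbf{The probability.} The right side of \eqref{eq:final} equals $\gamma_R\sigma$. If $\gamma_R\le1$, the event defining $\mathcal E_\epsilon[f]$ is empty. Otherwise $\mathcal E_\epsilon[f]\le1<\gamma_R$. Finally, $R^2\le2n$ gives $C(2R^2)\le C(4n)=C_1$, which proves \eqref{eq:original}.
\end{proof}

\noindent\textbf{The wider range for global scaling.} With the spectral or Frobenius norm, every row of $X-\tilde X$ has length at most $\epsilon$. For global scaling we may therefore take $\delta=\epsilon/v=S\epsilon/\sqrt d$ in \eqref{eq:final}. If $R^2\le2n\sqrt d$, then $1+C(2R^2)\le\sqrt d\,(1+C_1)$, and \eqref{eq:original} follows as before.

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

\begin{proof}
\textbf{The inputs.} Write $n=2k+1$. Choose a row vector $w\in\{\pm1\}^d$ whose entries sum to zero, and put $u=w/\sqrt d$. For $0<\tau<1$, let $\mathcal X=\{X^+,X^-\}$, where $X^\pm$ has tokens
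\[
\tfrac12(\mathbf 1+t_jw),\qquad
t=(\underbrace{1,\dots,1}_{k},\underbrace{-1,\dots,-1}_{k},\pm\tau).
\]
The two inputs differ by $\tau w$ in the last row only. Let $\epsilon$ be their distance. It is $\tau$ in the entrywise maximum norm and $\tau\sqrt d$ in the spectral and Frobenius norms. Normalize with a common pair $(\mu,v)$ and put $b=\sqrt d/(2v)$. Then $S=2b$, and $\langle z_j,u\rangle=bt_j$ because $u\perp\mathbf 1$.

\smallskip
\noindent\textbf{The model.} Take $H=1$, the ReLU activation, unit gains, zero biases, and
\[
W^Q=W^V=W_O=u^\top u,\qquad W^K=\frac{\sqrt d}{\tau b^2}\,u^\top u,\qquad W_{FFN}=0.
\]
The scores are $t_it_j/\tau$, and the constants are $C_1=1+4n/(\tau b^2)$ and $C_2=1$. Each $\mathrm{LN}$ multiplies the component along $u$ by $\kappa$. Therefore
\[
\langle r_i,u\rangle=\kappa^2b\,\bigl(t_i+m(t_i)\bigr),\qquad
m(q)=\frac{\sum_jt_je^{qt_j/\tau}}{\sum_je^{qt_j/\tau}}.
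\]

\noindent\textbf{The separation.} For $X^+$, as $\tau\to0$ we have $m(1)\to1$, $m(-1)\to-1$, and
\[
m(\tau)\longrightarrow\frac{2k\sinh1}{2k\cosh1+1}\ge\frac{2\sinh1}{2\cosh1+1}>\frac12.
\]
So for all $\tau$ below a threshold depending only on $n$, both $\tau+m(\tau)$ and $\sum_i(t_i+m(t_i))$ exceed $\frac12$. Passing to $X^-$ negates $t$, up to a permutation of the first $2k$ tokens, and hence negates both quantities. With last-token pooling we obtain
\[
|f(X^+)-f(X^-)|>\sigma:=\kappa^2b,
\]
so $\mathcal E_\epsilon[f]=1$. On the other hand, \eqref{eq:original} with $C_1+1$ in place of $C_1$ equals
\begin{equation}\label{eq:counter}
2\epsilon\Bigl(3+\frac{4n}{\tau b^2}\Bigr)=\frac{\epsilon}{\tau}\Bigl(6\tau+\frac{8n}{b^2}\Bigr).
\end{equation}
For mean pooling we take $\sigma=\kappa^2b/n$ instead, which multiplies \eqref{eq:counter} by $n$.

\smallskip
\noindent\textbf{Case (a).} Over the two inputs, all channels have the same empirical distribution, which is nonconstant and supported in $[0,1]$. Each of the four strategies therefore uses a common pair $(\mu,v)$ with $0<v\le1$. Then $b^2\ge d/4$, and \eqref{eq:counter} is at most $6\tau\sqrt d+32n/\sqrt d$. For small $\tau$, this is below $1$ if $d>1024n^2$, and below $1/n$ if $d>1024n^4$.

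\smallskip
\noindent\textbf{Case (b).} Take $\mu=\frac12$ and $v=\sqrt d/(2R)$. Then $b=R$ and $z_j=Rt_ju$, so the token radius is $R$. As $\tau\to0$, \eqref{eq:counter} tends to $8n/R^2$ for the entrywise maximum norm and to $8n\sqrt d/R^2$ for the other two norms. By hypothesis, the relevant limit is below $1$.
\end{proof}

\section{Additional Results}\label{app:additional}

A second use of Lemma~\ref{lem:softmax} controls the whole output matrix $B(X)$, whose rows are $r_1,\dots,r_n$.

\begin{proposition}
Suppose the token radius is $R$, and $X,\tilde X\in\mathcal X$ are within $\epsilon$ in the spectral or Frobenius norm. Then
\[
\|B(X)-B(\tilde X)\|_F\le S\epsilon\,\kappa^2\bigl(1+C(3\sqrt n\,R^2)\bigr)\,C_2.
\]
Hence, if $R^2\le\frac43\sqrt n$, and in particular if $R\le1$, the bound \eqref{eq:original} holds for every readout that is $1$-Lipschitz in the Frobenius norm, such as max pooling or flattening.
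\end{proposition}

\begin{proof}
Put $\Delta=Z-\tilde Z$ and $\delta=S\epsilon$. Each column of $X-\tilde X$ has length at most $\epsilon$, so $\|\Delta\|_F\le\delta$. Let $P,\tilde P$ be the attention matrices of head $h$, and let $U$ be the $n\times n$ matrix with all entries $1/n$. Then
\[
PZ-\tilde P\tilde Z=U\Delta+(P-U)\Delta+(P-\tilde P)\tilde Z.
\]
The first term has Frobenius norm at most $\delta$, since $U$ is an orthogonal projection. The rows of $U$ equal $\softmax(0)$ and the scores satisfy $|s_j|\le a_hR^2$. By Lemma~\ref{lem:softmax}, each row of the second term thus has length at most $a_hR^2\delta$. Each row of the third has length at most $2a_hR^2\delta$, as in Appendix~\ref{app:main}. The sum therefore has Frobenius norm at most $(1+3\sqrt n\,R^2a_h)\delta$.

The remaining operations of the block act row by row, so their bounds from Appendix~\ref{app:main} hold in the Frobenius norm too. This proves the inequality. If $R^2\le\frac43\sqrt n$, then $C(3\sqrt n\,R^2)\le C_1$, and the probability is bounded as in Appendix~\ref{app:main}.
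\end{proof}

\end{document}
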